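# A Short Proof of the Equivalence of Linear Programming and Basis Pursuit

Claude

*Autonomous unpublished manuscript*

In this note, we give a short, self-contained proof of Tillmann's theorem that linear programming (for feasible, bounded programs with rational data) and Basis Pursuit are polynomially equivalent. The reduction appends one equation and one variable to the primal-dual optimality system, and its correctness is the equality case of the inequality $\|v\|_1 \ge \mathbb{1}^\top v$. Every minimizer of the resulting instance contains an optimal solution of the linear program as a subvector.

## 1 Introduction

Given a matrix $B$ of full row rank and a vector $d$, the Basis Pursuit problem asks for a solution of

$$\min\ \|v\|_1 \quad \text{s.t.} \quad Bv = d. \tag{P$_1$}$$

Splitting $v$ into its positive and negative parts turns (P$_1$) into a linear program (LP). Tillmann [1] proved that, conversely, every feasible and bounded LP with rational data can be transformed in polynomial time into an instance of (P$_1$).

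The difficulty in the converse is that (P$_1$) has no sign constraints. We obtain them from the following fact, where $\mathbb{1}$ is the all-ones vector:

$$\|v\|_1 \ \ge\ \mathbb{1}^\top v, \qquad \text{with equality if and only if } v \ge 0. \tag{1}$$

Suppose that one of the equations in $Bv=d$ fixes the value of $\mathbb{1}^\top v$, and that the system has a nonnegative solution. By (1), the minimizers of (P$_1$) are then exactly the nonnegative solutions. It remains to describe LP optimality by such a system, for which LP duality and Cramer's rule suffice.

### 1.1 Related Work

Bartels, Conn and Sinclair [2] outlined a reduction of bounded, feasible LPs to least absolute value regression, and Steiger [3] also cast such LPs as $\ell_1$ curve-fitting problems. The reduction to (P$_1$) with explicit constants is due to Tillmann [1, 4]. It proceeds as follows:

1. The variables are confined to a large box, which is mapped to the unit cube.
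2. Each inequality is made two-sided and normalized, after degenerate cases have been dealt with.
3. The resulting shifts are removed by a new variable with a "Big-M" objective coefficient. This second large constant is justified by an LP sensitivity theorem and a bound on the inverses of submatrices.
4. The result is identified as the dual of an unconstrained form of (P$_1$). An optimal point of the LP is then recovered from a dual solution.

Our proof retains a bound on basic solutions, as in the first step. It needs none of the other three steps, and the complete estimate of the encoding length takes a few lines.

The ingredients are known. The primal-dual system (2) below underlies Dantzig's reduction of LPs to zero-sum games [5]. Bounding the coordinate sum of its solutions is familiar from textbook conversions to Karmarkar's canonical form [6], and from the reductions to games by Adler [7], von Stengel [8], and Adler and von Stengel [9]. In particular, [9, Sect. 7.2] uses essentially the estimate of Lemma 1.2. In nonnegative sparse recovery, it is well known that the $\ell_1$-norm is constant on the nonnegative solutions of a system whose row space contains $\mathbb{1}^\top$, see [10, 11]. Our contribution is to combine these facts: once the coordinate sum is fixed, the sign constraints can simply be deleted. We are not aware of an earlier proof of the equivalence along these lines.

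### 1.2 Notation & Preliminaries

All input data are rational and encoded in binary. We write $(u,v)$ for the column vector obtained by stacking $u$ and $v$. To prove polynomial equivalence, we map each instance of either problem in polynomial time to a single instance of the other, such that any optimal solution of the new instance yields one of the original instance in polynomial time.

For $A \in \mathbb{Q}^{m\times n}$, $b \in \mathbb{Q}^m$ and $c \in \mathbb{Q}^n$ with $m,n\ge1$, consider

$$\max\ c^\top x \quad \text{s.t.} \quad Ax \le b,\ x \ge 0, \tag{LP}$$

$$\min\ b^\top y \quad \text{s.t.} \quad A^\top y \ge c,\ y \ge 0. \tag{D}$$

Any linear program takes the form (LP) after splitting free variables and writing equations as pairs of inequalities. The only optimization result we quote is the duality theorem, see [12, Sect. 7.4].

**Lemma 1.1** *If $x$ is feasible for* (LP) *and $y$ is feasible for* (D)*, then $c^\top x \le b^\top y$. If* (LP) *is feasible and bounded, then equality holds for some such pair.*

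The following size bound is standard, and we include its proof.

**Lemma 1.2** *Let $M \in \mathbb{Z}^{k\times N}$ have rank $k$, let $q \in \mathbb{Z}^k$, and let all entries of $M$ and $q$ have absolute value at most $\alpha$. If $Mw = q$ has a nonnegative solution, then it has one with $\mathbb{1}^\top w \le (k\alpha)^k$.*

*Proof.* Choose a nonnegative solution $w$ with smallest support. The columns of $M$ indexed by this support are linearly independent. Otherwise, some $h$ with $Mh=0$ would vanish outside the support and have a positive entry, and $w - \lambda h$ with $\lambda := \min\{w_j/h_j : h_j > 0\}$ would be a nonnegative solution with smaller support.

Extend these columns to a nonsingular $k\times k$ submatrix $S$ of $M$. By Cramer's rule, each of the at most $k$ nonzero entries of $w$ equals $\det S'/\det S$, where $S'$ is $S$ with one column replaced by $q$. Since $|\det S| \ge 1$ and $|\det S'| \le k!\,\alpha^k \le k^{k-1}\alpha^k$, the claim follows. □

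## 2 The Reduction

We work under the same hypothesis as [1].

**Assumption 2.1** *The program* (LP) *has a feasible point, and its objective function is bounded from above on the feasible set.*

**Theorem 2.2** *Linear programming with rational data, subject to Assumption 2.1, and the Basis Pursuit problem* (P$_1$) *are polynomially equivalent.*

*Proof.* Given (P$_1$), maximize $-\mathbb{1}^\top(u+u')$ subject to $B(u-u') = d$ and $u,u' \ge 0$. This LP is feasible because $B$ has full row rank, and it is bounded by $0$. We have $\|u-u'\|_1 \le \mathbb{1}^\top(u+u')$, with equality when $u$ and $u'$ are the positive and negative parts of a vector. Hence every optimal $(u,u')$ gives a minimizer $u-u'$ of (P$_1$).

Conversely, let (LP) be given. Multiplying $A$, $b$ and $c$ by the product of all their denominators makes the data integral and preserves the optimal solutions. Let $\alpha$ be the maximum of $1$ and the absolute values of these integers, and put

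$$k := m+n+1, \qquad K := (k\alpha)^k.$$

Write $Mw = q$ for the following $k$ equations in $w = (x,y,s,t,r)$:

$$Ax + s = b, \qquad -A^\top y + t = -c, \qquad b^\top y - c^\top x + r = 0. \tag{2}$$

The columns of the slack variables $s,t,r$ form an identity matrix, so $M$ has rank $k$. By Lemma 1.1, system (2) has a nonnegative solution, and in every nonnegative solution, $x$ is optimal for (LP) and $y$ is optimal for (D).

With one further variable $z$, our Basis Pursuit instance is

$$\min\ \|(w,z)\|_1 \quad \text{s.t.} \quad Mw = q, \quad \mathbb{1}^\top w + z = K. \tag{3}$$

It has full row rank, since $z$ occurs only in the last equation. By (1), every feasible point has norm at least $K$, with equality if and only if it is nonnegative. By Lemma 1.2, a nonnegative feasible point exists. Thus every minimizer of (3) is nonnegative, and its $x$-part is optimal for (LP).

Finally, let $L \ge k$ be the encoding length of the original program. Then $\log\alpha = \mathcal{O}(L)$. The data of (3) consist of $\mathcal{O}(mn)$ integers with $\mathcal{O}(L)$ bits, $\mathcal{O}(k^2)$ zeros and ones, and the number $K$ with $\mathcal{O}(kL)$ bits. So (3) has encoding length $\mathcal{O}(mnL)$ and can be written down in polynomial time. □

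**Remark 2.3** The proof uses only that (2) has a nonnegative solution with $\mathbb{1}^\top w \le K$, so any smaller constant known to have this property may be substituted. The bound $\mathcal{O}(mnL)$ is within the bound $\mathcal{O}(mnL + n^3m)$ stated in [1].

The proof of the theorem is complete. The next two propositions supply counterparts of the additional statements in [1, Prop. 2.4 and Rem. 2.5]. The first covers programs that violate Assumption 2.1.

**Proposition 2.4** *Let* (LP) *be any program with rational data. The optimal value of* (3) *equals $K$ if* (LP) *is feasible and bounded, and exceeds $K$ otherwise. In the latter case, the same test with $c$ replaced by $0$ distinguishes infeasibility from unboundedness.*

*Proof.* Problem (3) has full row rank, so it is feasible and attains its minimum, which is at least $K$. We saw that the minimum is $K$ under Assumption 2.1. Conversely, if the minimum is $K$, then (1) yields a nonnegative solution of (2), so (LP) has an optimal solution by Lemma 1.1. For $c = 0$, Assumption 2.1 just says that (LP) is feasible. □

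In (3), the answer is read from the minimizer. A variant with fewer rows and columns also encodes the optimal value $\mathrm{opt}_{LP}$ of (LP) in the minimum. Its proof is a classical exact-penalty argument.

**Proposition 2.5** *Let* (LP) *have integral data and satisfy Assumption 2.1, and let $\alpha$ and $K$ be as above. Consider the Basis Pursuit instance*

$$\min\ \|(x,s,z)\|_1 \quad \text{s.t.} \quad Ax + s = b, \quad \big(\mathbb{1} + \tfrac1K c\big)^{\!\top} x + \mathbb{1}^\top s + z = K + \alpha, \tag{4}$$

*which has $m+1$ linearly independent rows and $m+n+1$ columns. The $x$-part of every minimizer is optimal for* (LP)*, and the minimum $\mathrm{opt}_{BP}$ satisfies*

$$\mathrm{opt}_{LP} = K\,(K + \alpha - \mathrm{opt}_{BP}).$$

*Proof.* The columns of $s$ and $z$ form a triangular matrix with unit diagonal, so the rows are independent. By Lemmas 1.1 and 1.2, system (2) has a nonnegative solution $(x^*,y^*,s^*,t^*,r^*)$ with coordinate sum at most $K$.

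Let $v = (x,s,z)$ be feasible for (4), and let $\nu$ be the sum of the absolute values of its negative entries. Since all entries of $y^*$ and $t^*$ lie in $[0,K]$,

$$\mathrm{opt}_{LP} - c^\top x \ =\ (y^*)^\top(Ax+s) - c^\top x \ =\ (t^*)^\top x + (y^*)^\top s \ \ge\ -K\nu.$$

Together with the last equation of (4), this gives

$$\|v\|_1 \ =\ \mathbb{1}^\top v + 2\nu \ =\ K + \alpha - \tfrac1K c^\top x + 2\nu \ \ge\ K + \alpha - \tfrac1K \mathrm{opt}_{LP} + \nu. \tag{5}$$

Because $\mathbb{1}^\top x^* + \mathbb{1}^\top s^* \le K$ and $c^\top x^* \le \alpha K$, the pair $(x^*,s^*)$ extends to a feasible point of (4) with $z \ge 0$. This point has norm $K + \alpha - \frac1K\mathrm{opt}_{LP}$, which by (5) is the minimum. Again by (5), every minimizer has $\nu = 0$ and $c^\top x = \mathrm{opt}_{LP}$, so its $x$-part is feasible and optimal for (LP). □

## 3 Concluding Remarks

Since linear programs can be solved in polynomial time, the interest of Theorem 2.2 lies in having an explicit transformation that does not itself solve the program. Ours clears denominators, copies the data and computes one power, and the solution is recovered by discarding coordinates. In particular, any exact Basis Pursuit solver can be used, whether or not it returns dual information.

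We claim no improved running time for linear programming. Although $K$ has polynomial encoding length, its magnitude is exponential, so the numerical reservations expressed in [1] apply here as well. A smaller trial value of $K$ can, however, be checked after the fact: whatever constant is used in (3), a nonnegative minimizer solves (2) and therefore contains an optimal primal-dual pair.
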